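# Sharp Dimension Dependence in the Generalization of Zeroth-Order Decentralized SGD with Changing Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order decentralized SGD (ZO-DSGD) estimates gradients from $K$ random directions in $\mathbb R^d$. Its known generalization bound for convex losses exceeds that of first-order DSGD by a factor of order $\sqrt{d/K}$. We determine how much of this factor is real. Let $n$ be the local sample size, and let $N$ be the total weight with which a client's updates return to its own final model. Consider smooth, convex, $L$-Lipschitz losses, a constant learning rate $\eta$ in the stable range, and a vanishing perturbation parameter. For fixed $K$ and $d\ge 2K+2$, the worst local generalization error over all changing topologies has order $\frac{L^2\eta}{n}(N+\sqrt d\,r_K)$. Here $r_1=\sqrt N$ and $r_2=\sqrt{N\log(e\min\{N,n\})}$, while $r_K=N^{1-1/K}$ for $K\ge3$ and $n\ge N^2$. For large $n$ these are the rates of random optimal matching in dimension $K$. In particular, using more directions can make worst-case generalization polynomially worse. We also give a remedy: multiplying each update by an independent uniform variable on $[0,2]$ yields the bound $O\big(\frac{L^2\eta}{n}(N+\sqrt{dN/K})\big)$ for every $K$.

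## Introduction

Zeroth-order (ZO) methods train a model from function values alone. In a decentralized system, each client takes a ZO step on its own data and then averages with neighbors that may change every round. Hu et al. (2025) gave a generalization analysis of this algorithm. For smooth convex losses and a constant learning rate, the leading term in their bound for the model of client $i$ is

$$
\frac{2L^2\eta}{n}\,\Gamma N,\qquad \Gamma=\sqrt{\frac{K+d-1}{K}},\qquad N=\sum_{t=0}^{T-1}W^{T-1:t}_{ii},
$$

where $W^{T-1:t}$ is the product of the mixing matrices from round $t$ onward. First-order DSGD obeys the same bound without $\Gamma$.

The factor $\Gamma$ is the root-mean-square ratio between the lengths of a ZO step and a gradient step, and it is large when $d\gg K$. Yet the extra length points in an almost uniformly random direction, which reveals little about the data. On the other hand, the model next visits other clients, whose losses might turn that length into a systematic displacement. This raises a question: **Can a changing topology turn the noise of the ZO estimator into overfitting, and if so, by how much?**

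It can, but by less than the known bound allows. The amount depends on $K$ in a way that $\Gamma$ does not suggest. Our contributions, all for smooth convex Lipschitz losses, are as follows.

- We prove an upper bound for every changing topology. For fixed $K$ and $N\ge1$, it replaces $\Gamma N$ by $N+\Gamma\sqrt N$ when $K=1$, by $N+\Gamma\sqrt{N\log(eN)}$ when $K=2$, and by $N+\Gamma N^{1-1/K}$ when $K\ge3$. It also covers the consensus model.
- We construct networks that attain the upper bound for local models, up to constants depending on $K$, when $d\ge2K+2$ and the perturbation is small. The match holds for every $n\ge2$ if $K\le2$, and for $n\ge N^2$ if $K\ge3$.
- We show that randomly rescaling each update gives $N+\Gamma\sqrt N$ for every $K$, with a universal constant and no additional queries.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $[m]=\{1,\dots,m\}$. The letter $C$ denotes universal constants, while $c_K$ and $C_K$ depend only on $K$. For $M\ge1$, let

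$$
\psi_1(M)=1,\qquad \psi_2(M)=\sqrt{\log(eM)},\qquad \psi_K(M)=M^{1/2-1/K}\quad(K\ge3),
$$

and let $\psi_K(M)=1$ for $M<1$.

## Preliminaries

### Decentralized Learning with Zeroth-order Oracles

Client $i\in[m]$ holds a set $S_i$ of $n\ge2$ independent samples from a distribution $D_i$, independently of the other clients. Its population and empirical risks are $F_i$ and $F_{S_i}$. Their averages over clients are $F$ and $F_S$.

All clients start from a common point in $\mathbb R^d$, with $d\ge4$. In round $t$, client $i$ draws $z$ uniformly from $S_i$ and independent directions $v_1,\dots,v_K$ uniformly from $\sqrt d\,\mathbb S^{d-1}$. The update is

$$
g_i^t=\frac1K\sum_{k=1}^K\frac{f(x_i^t+\epsilon v_k;z)-f(x_i^t;z)}{\epsilon}\,v_k,
\qquad
x_i^{t+1}=\sum_{l=1}^m W^t_{il}\,(x_l^t-\eta_tg_l^t).\tag{1}
$$

This is ZO-DSGD. In *randomly scaled* ZO-DSGD, each $g_i^t$ is multiplied by $2U$, where $U$ is a fresh uniform variable on $[0,1]$.

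The value $\epsilon=0$ denotes the limiting estimator $A\nabla f(x_i^t;z)$. The *estimator matrix* $A$ is $\frac1K\sum_kv_kv_k^\top$ for ZO-DSGD, and $2U$ times this matrix for the scaled version. In both cases $\mathbb EA=I_d$ and $\mathbb EA^2\preceq\frac43\Gamma^2I_d$. To treat both algorithms together, put $\kappa=K$ for ZO-DSGD and $\kappa=1$ for the scaled version.

### Assumptions and Definitions

**Assumption 1 (Losses).** *Each $f(\cdot;z)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$, and $f(0;z)$ is integrable under each $D_i$.*

**Assumption 2 (Topology).** *The matrices $W^0,\dots,W^{T-1}$ are deterministic and doubly stochastic.*

**Assumption 3 (Learning rate).** *$\eta_t\le 1/(2\beta\Gamma^2)$ for all $t$.*

**Remark 1.** Random topologies that are independent of the data and the sampling are covered by conditioning. Assumption 3 is four times more restrictive than the learning-rate condition of Hu et al. (2025).

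**Definition 1 (Return weights).** *For a probability vector $\pi$ on $[m]$, consider the output $x_\pi^T=\sum_l\pi_lx_l^T$. Let $\pi^t=\pi^\top W^{T-1}\cdots W^t$ and $\pi^T=\pi^\top$. For a fixed client $i$, set*

$$
w_t=\pi_i^t,\qquad \Sigma_1=\sum_{t<T}\eta_tw_t,\qquad \Sigma_2=\sum_{t<T}\eta_t^2w_t,\qquad N=\Sigma_1^2/\Sigma_2,
$$

*with $N=0$ if $\Sigma_2=0$. The generalization error at client $i$ is*

$$
\mathrm{gen}_i=\big|\mathbb E[F_i(x_\pi^T)-F_{S_i}(x_\pi^T)]\big|.
$$

For the local model $x_i^T$ we have $w_t=W^{T-1:t}_{ii}$. For the consensus model we have $w_t=1/m$. With a constant learning rate, $N=\sum_tw_t$.

## Generalization Error Upper Bounds

### Stability Analysis

The first lemma separates perturbations that add linearly from those that add in quadrature. All proofs are in the Appendix.

**Lemma 1 (Growth Recursion).** *Under Assumptions 1–3, let $x^t$ and $\tilde x^t$ be adapted processes with the same initial state. Let them follow the recursion in (1) with steps $g_l^t$ and $\tilde g_l^t$. Suppose that for all $l,t$,*

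$$
g_l^t-\tilde g_l^t=A\big(\nabla f(x_l^t;z)-\nabla f(\tilde x_l^t;z)\big)+e_l^t+\xi_l^t,
$$

*where, given the past, $A$ is an estimator matrix independent of the sample $z$, and $\xi_l^t$ has mean zero. Then*

$$
\mathbb E\|x_\pi^T-\tilde x_\pi^T\|\le\sum_{t,l}\eta_t\pi_l^t\,\mathbb E\|e_l^t\|+2\Big(\sum_{t,l}\eta_t^2\pi_l^t\,\mathbb E\|\xi_l^t\|^2\Big)^{1/2}.
$$

**Lemma 2 (Finite Differences).** *Under Assumptions 1–3, replacing $\epsilon$ by $0$ changes $\mathrm{gen}_i$ by at most*

$$
\mathcal E_\epsilon=L\beta\epsilon d\Big(\sum_t\eta_t+4\Big(d\sum_t\eta_t^2\Big)^{1/2}\Big).
$$

The usual stability argument gives two runs the same random directions. It then pays about $\Gamma L\eta$ whenever they draw different samples. The next lemma instead matches the *lengths* of the two steps and lets the directions adjust.

**Lemma 3 (Leave-one-out Coupling).** *Fix $g_1,\dots,g_n$ in the unit ball and $\tau\in(0,1]$. For each $j\in[n]$ there is a coupling of $(I,A)$ and $(I',A')$ with the following properties. The index $I$ is uniform on $[n]$, and $I'$ is uniform on $[n]\setminus\{j\}$. Each matrix is an estimator matrix independent of its own index. Moreover,*

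$$
Ag_I-A'g_{I'}=e_j+\xi_j+\xi_j',\qquad \mathbb E\xi_j=\mathbb E\xi_j'=0,
$$

*and*

$$
\frac1n\sum_j\mathbb E\|e_j\|\le\frac{C\kappa}{n},\qquad
\frac1n\sum_j\mathbb E\|\xi_j\|^2\le\frac{C\Gamma^2}{n^2}\int_\tau^1b^{1-\kappa}\,db,
$$

$$
\mathbb E\|\xi_j'\|\le\frac{C\Gamma\tau}{n},\qquad \mathbb E\|\xi_j'\|^2\le\frac{C\Gamma^2\tau^2}{n}.
$$

**Remark 2.** A shared-direction coupling gives a second moment of order $\Gamma^2/n$, against $\Gamma^2/n^2$ here when $\kappa=1$. The average over $j$ is essential. Suppose $m=K=1$, $T\le n$, and all losses vanish except one linear loss. Deleting that sample moves the output by order $\eta L\sqrt d\,T/n$ in expectation, under any coupling.

### Generalization Error Bounds

**Theorem 4 (Upper Bound).** *Under Assumptions 1–3, ZO-DSGD satisfies, for every $\pi$ and $i$,*

$$
\mathrm{gen}_i\le\frac{CL^2}{n}\Big(K\Sigma_1+\Gamma\sqrt{\Sigma_2}\;\psi_K(\min\{N,n\})\Big)+\mathcal E_\epsilon .
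$$

**Corollary 5 (Consensus Model).** *Suppose also that $\eta_t\equiv\eta$ and $\epsilon\le L\Gamma/(\beta mnd^{3/2})$. The consensus model $\bar x^T=\frac1m\sum_lx_l^T$ satisfies*

$$
\big|\mathbb E[F(\bar x^T)-F_S(\bar x^T)]\big|\le\frac{CL^2\eta}{mn}\Big(KT+\Gamma\sqrt{mT}\;\psi_K(\min\{T/m,n\})\Big).
$$

**Remark 3.** The condition on $\epsilon$ is that of Hu et al. (2025), whose bound is $3L^2\Gamma\eta T/(mn)$. For fixed $K$, Corollary 5 multiplies $\Gamma$ by a sublinear function of $T$ instead.

## Generalization Error Lower Bounds for Local Models

**Theorem 6 (Lower Bound).** *Fix integers $K,N\ge1$, $n\ge2$ and $d\ge2K+2$. Fix $L,\beta>0$ and a constant learning rate $\eta>0$ satisfying Assumption 3. There are a horizon $T$, losses and distributions satisfying Assumption 1, and symmetric mixing matrices on $m=O(1+n/N+\log N)$ clients, with $\sum_tW^{T-1:t}_{11}=N$, for which the following holds. For all sufficiently small $\epsilon\ge0$, the local model $x_1^T$ of ZO-DSGD has*

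$$
\mathrm{gen}_1\ge\frac{c_KL^2\eta}{n}\Big(N+\sqrt{dN}\;\psi_K(\min\{N,\sqrt n\})\Big).
$$

**Remark 4.** In the construction, each sample of client 1 produces either no step or a long step in a nearly random direction. Other clients detect whether a long step occurred, record the answer in one coordinate, and erase the noise. That coordinate then correlates with the data of client 1. A detector has to be nonexpansive, so it partly erases earlier records whenever a step lands near its threshold. A step has length at most $\tau\sqrt d$ with probability $O(\tau^K)$. More directions therefore allow better detectors.

Let $\mathcal G_K(N,n,d)$ be the supremum of $\mathrm{gen}_1$ for the local model $x_1^T$ at $\epsilon=0$. The supremum is over all $m$, $T$, losses, distributions and topologies satisfying Assumptions 1 and 2 with $\sum_tW^{T-1:t}_{11}=N$.

**Corollary 7 (Sharp Rates).** *Under the conditions of Theorem 6, up to factors depending only on $K$,*

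$$
\mathcal G_K(N,n,d)\asymp\frac{L^2\eta}{n}\times
\begin{cases}
N+\sqrt{dN}, & K=1,\\[2pt]
N+\sqrt{dN\log(e\min\{N,n\})}, & K=2,\\[2pt]
N+\sqrt d\,N^{1-1/K}, & K\ge3\text{ and }n\ge N^2.
\end{cases}
$$

**Remark 5.** Let $n\ge N^2$. The first-order rate $L^2\eta N/n$ is recovered on every topology exactly when $N$ is at least of order $d$ for $K=1$, $d\log d$ for $K=2$, and $d^{K/2}$ for $K\ge3$. At $N=d$, moving from one direction to three raises the worst-case error by a factor of order $d^{1/6}$, although the estimator's variance falls.

**Remark 6.** The quantities $\sqrt N$, $\sqrt{N\log N}$ and $N^{1-1/K}$ are the orders of the cost of optimally matching two random $N$-point samples in $[0,1]^K$. The planar case is due to Ajtai, Komlós, and Tusnády (1984). We do not use those results, but the same integral $\int_\tau^1b^{1-K}db$ produces the three cases. It appears here because the length of a ZO step is, up to an independent factor, essentially the radius of a uniform point in a $K$-dimensional ball.

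## Generalization Error with Random Scaling

Theorem 6 exploits the rarity of short steps. Random scaling makes short steps common.

**Theorem 8 (Randomly Scaled ZO-DSGD).** *Under Assumptions 1–3, randomly scaled ZO-DSGD satisfies, for every $K$, $\pi$ and $i$,*

$$
\mathrm{gen}_i\le\frac{CL^2}{n}\Big(\Sigma_1+\Gamma\sqrt{\Sigma_2}\Big)+\mathcal E_\epsilon .
$$

**Remark 7.** Scaling preserves the estimator's conditional mean and multiplies its second moment by $4/3$. It reduces the return weight needed for the first-order rate from order $d^{K/2}$ to at most order $\Gamma^2$. With a constant learning rate, concavity bounds the average local error by $\frac{CL^2\eta}{n}(\bar N+\Gamma\sqrt{\bar N})+\mathcal E_\epsilon$, where $\bar N=\frac1m\sum_t\mathrm{Tr}(W^{T-1:t})$.

| Algorithm | Reference | Upper bound | Matching lower bound here |
|---|---|---|---|
| ZO-DSGD | Hu et al. (2025) | $\Gamma N$ | – |
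| ZO-SGD ($m=1$, $N=T$) | Zeng and Lei (2026) | $N+\Gamma\sqrt{nN}$ | – |
| ZO-DSGD, $K=1$ | Theorem 4 | $N+\sqrt{dN}$ | all $n$ |
| ZO-DSGD, $K=2$ | Theorem 4 | $N+\sqrt{dN\log(e\min\{N,n\})}$ | all $n$ |
| ZO-DSGD, fixed $K\ge3$ | Theorem 4 | $N+\sqrt{dN}\min\{N,n\}^{1/2-1/K}$ | $n\ge N^2$ |
| Scaled ZO-DSGD, any $K$ | Theorem 8 | $N+\Gamma\sqrt N$ | – |

Table 1: Orders of the bounds for smooth convex losses with $N\ge1$, in units of $L^2\eta/n$, as $\epsilon\to0$. The second row is the consequence of a stability bound for Lipschitz losses.

## Related Work

Stability bounds for SGD go back to Hardt, Recht, and Singer (2016), who built on Bousquet and Elisseeff (2002). Richards and Rebeschini (2020) and Le Bars et al. (2024) treat first-order DSGD. Nikolakakis et al. (2022) and Liu et al. (2024) analyze centralized ZO methods with decaying learning rates. The closest work is Hu et al. (2025), from which we take the model, the return weights and the nonexpansiveness of the ZO update.

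For a single machine, Zeng and Lei (2026) obtain stability of order $\eta T/n+\Gamma\eta\sqrt{T/n}$ without a Lipschitz assumption. Zeng, Lei, and Ying (2026) summarize this bound and extend it to minimax problems. For Lipschitz losses and fixed $K$, Theorem 4 improves the dimension-dependent term by a factor of at least $\sqrt n$ for $K=1$, $\sqrt{n/\log(en)}$ for $K=2$, and $n^{1/K}$ for $K\ge3$, up to constants.

Several of our tools come from elsewhere. Comparing output laws in Wasserstein distance is an established approach to generalization (Rodríguez-Gálvez et al. 2021; Farghly and Rebeschini 2021; Zhu et al. 2023). Controlling transport by a negative Sobolev norm, with a cutoff at small scales, is familiar from random matching (Ambrosio, Stra, and Trevisan 2019). We use the inequality of Peyre (2018). Zhang and Cutkosky (2024) randomly rescale updates for a different purpose, namely convergence on nonsmooth nonconvex objectives.

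## Conclusion and Limitations

A changing topology can convert zeroth-order noise into overfitting. For local models on smooth convex losses, the worst-case effect follows the random matching rates in dimension $K$. Random scaling gives the square-root rate for every $K$.

For $K\ge3$ and $n<N^2$, our upper and lower bounds do not match. The constants in Corollary 7 depend on $K$. The lower bound uses heterogeneous clients and a horizon $T$ much larger than $N$, so it does not establish sharpness on a fixed graph or for the consensus model. We have not treated nonconvex losses or optimization error.

## Appendix: Proofs of the Upper Bounds

### Proof of Lemma 1

Fix a client and a round, and condition on the past. Write $\delta=x-\tilde x$ and $\Delta=\nabla f(x;z)-\nabla f(\tilde x;z)$. Co-coercivity gives $\langle\delta,\Delta\rangle\ge\|\Delta\|^2/\beta$. Hence

$$
\mathbb E\|\delta-\eta A\Delta-\eta\xi\|^2
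\le\|\delta\|^2-\Big(\frac{2\eta}\beta-\frac83\eta^2\Gamma^2\Big)\mathbb E\|\Delta\|^2+2\eta^2\mathbb E\|\xi\|^2
\le\|\delta\|^2+2\eta^2\mathbb E\|\xi\|^2 .
$$

For $\lambda>0$, the function $V(\delta)=(\|\delta\|^2+\lambda^2)^{1/2}$ is convex and $1$-Lipschitz. By Jensen's inequality,

$$
\mathbb EV(\delta-\eta A\Delta-\eta\xi-\eta e)\le V(\delta)+\eta\,\mathbb E\|e\|+\eta^2\,\mathbb E\|\xi\|^2/\lambda .
$$

Convexity and the identity $\pi^t=\pi^{t+1}W^t$ give

$$
\sum_l\pi_l^{t+1}V(\delta_l^{t+1})\le\sum_l\pi_l^tV\big(\delta_l^t-\eta_t(g_l^t-\tilde g_l^t)\big).
$$

Iterate from $V(0)=\lambda$, use $\|x_\pi^T-\tilde x_\pi^T\|\le\sum_l\pi_lV(\delta_l^T)$, and optimize over $\lambda$. ∎

### Proof of Lemma 2

Run the algorithms with parameters $\epsilon$ and $0$ on the same randomness. The finite-difference error is $\frac1K\sum_kb_kv_k$, multiplied by $2U$ in the scaled version, where $0\le b_k\le\beta\epsilon d/2$.

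Since $\mathbb E|\langle v_k,u\rangle|\le1$ for unit vectors $u$, the conditional mean of the error has norm at most $\beta\epsilon d/2$. Its centered part has $L^2$ norm at most $\beta\epsilon d^{3/2}$. Apply Lemma 1 and use that $F_i-F_{S_i}$ is $2L$-Lipschitz. ∎

### Representation of One Step

**Lemma 9.** *There are random variables $\omega$ and $\Xi=\Xi(\omega)$, with $\mathbb E\Xi=0$ and $\mathbb E\|\Xi\|^2\le4\Gamma^2$, having the following property. For each $g\in\mathbb R^d$, with $\sigma=\|g\|$, there are matrices $A_g(a,\omega)$, $0\le a\le\sigma$, such that:*

1. *$A_g(\sigma U^{1/\kappa},\omega)$ is an estimator matrix when $U$ is uniform on $[0,1]$ and independent of $\omega$.*
2. *The residual $R_g(a)=A_g(a,\omega)g-a\Xi$ satisfies $R_g(0)=0$ and $\mathbb E\|R_g(a)-R_g(a')\|\le25|a-a'|$.*

*Proof.* For $g=0$, use an estimator matrix included in $\omega$. Otherwise put $u=g/\sigma$. Let $\gamma_1,\dots,\gamma_K$ be independent standard Gaussian vectors in $\mathbb R^d$, and define

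$$
h_k(\zeta)=\zeta u+\gamma_k-\langle\gamma_k,u\rangle u,\qquad
r_k(\zeta)=\zeta\Big(\frac{d\,h_k(\zeta)}{\|h_k(\zeta)\|^2}-\gamma_k\Big).
$$

Let $X=\|h_k(0)\|^2\sim\chi^2_{d-1}$, so that $\|h_k(\zeta)\|^2=X+\zeta^2$. The derivative of $h\mapsto h/\|h\|^2$ has operator norm $\|h\|^{-2}$. Therefore

$$
\|r_k'(\zeta)\|\le\frac{|d-\|h_k\|^2|}{\|h_k\|}+\|h_k-\gamma_k\|+\frac{d|\zeta|}{\|h_k\|^2}
\le\frac{|d-X|}{\sqrt X}+|\langle\gamma_k,u\rangle|+\Big(2+\frac dX\Big)|\zeta|.
$$

We have $\mathbb E(d-X)^2=2d-1$ and $\mathbb EX^{-1}=1/(d-3)$. For $d\ge4$, Cauchy–Schwarz then gives

$$
\mathbb E\|r_k'(\zeta)\|\le4+6|\zeta|.\tag{2}
$$

*ZO-DSGD.* Let $y\in\mathbb R^K$ be rotation invariant with $\|y\|^2\sim\chi^2_{K+2}$, independent of the $\gamma_k$. Since $U^{2/K}\sim\mathrm{Beta}(K/2,1)$, the vector $U^{1/K}y$ is standard Gaussian. Set

$$
v_k=\sqrt d\,\frac{h_k(ay_k/\sigma)}{\|h_k(ay_k/\sigma)\|},\qquad A_g=\frac1K\sum_kv_kv_k^\top,\qquad \Xi=\frac1K\sum_ky_k\gamma_k .
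$$

Property 1 follows, and $\mathbb E\|\Xi\|^2=d(K+2)/K^2\le3\Gamma^2$. Also $R_g(a)=\frac\sigma K\sum_kr_k(ay_k/\sigma)$. By (2) and $\mathbb Ey_k^2\le3$, we get $\mathbb E\|R_g'(a)\|\le4\sqrt3+18<25$.

*Scaled version.* Take $y$ standard Gaussian and $v_k=\sqrt d\,h_k(y_k)/\|h_k(y_k)\|$. Set

$$
A_g=\frac{2a}{\sigma K}\sum_kv_kv_k^\top,\qquad \Xi=\frac2K\sum_ky_k\gamma_k .
$$

Then $\mathbb E\|\Xi\|^2=4d/K$ and $R_g(a)=\frac{2a}K\sum_kr_k(y_k)$. By (2), $\mathbb E\|r_k(y_k)\|\le10$. ∎

### Proof of Lemma 3

Let $\sigma_q=\|g_q\|$, and let $\nu_q$ be the law of $\sigma_qU^{1/\kappa}$. Put $\mu=\frac1n\sum_q\nu_q$ and $\mu^j=\frac1{n-1}\sum_{q\ne j}\nu_q$, so that $\mu-\mu^j=(\nu_j-\mu)/(n-1)$. For $b>0$ define

$$
Q(b)=\sum_{q:\sigma_q\ge b}\sigma_q^{-\kappa}\ \ge\ n\,\mu[b,1].
$$

On $(0,1]$, the measure $\mu$ has density $\varrho(b)=\kappa b^{\kappa-1}Q(b)/n$. In this mixture, the conditional law of the index given a length $b>0$ is

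$$
p_b(q)=\sigma_q^{-\kappa}\mathbf 1\{\sigma_q\ge b\}/Q(b).
$$

The law $p_0$ is uniform on the indices with $\sigma_q=0$.

**The coupling.** Draw $(a,a')$ from the quantile coupling of $\mu$ and $\mu^j$. Given these lengths, draw $I\sim p_a$ and $I''\sim p_{a'}$ from a maximal coupling. Put $I'=I''$ unless $I''=j$, in which case redraw $I'$ from $p_{a'}$ conditioned to avoid $j$.

Then $I$ and $I'$ have the required laws. Given $I$, the length $a$ has law $\nu_I$, and given $I'$, the length $a'$ has law $\nu_{I'}$. Draw $\omega$ independently and set $A=A_{g_I}(a,\omega)$ and $A'=A_{g_{I'}}(a',\omega)$. Lemma 9 gives the required marginals, and the decomposition holds with

$$
e_j=R_{g_I}(a)-R_{g_{I'}}(a'),\qquad
\xi_j=(a\vee\tau-a'\vee\tau)\,\Xi,\qquad
\xi_j'=(a\wedge\tau-a'\wedge\tau)\,\Xi .
$$

The last two terms have mean zero because $\Xi$ is independent of $(a,a')$.

Define $\Phi_j(b)=|\mu(b,1]-\mu^j(b,1]|$. A random variable with values in $[0,1]$ has variance at most its mean. Applying this to $\nu_j(b,1]$ with $j$ uniform gives the second of the bounds

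$$
\Phi_j(b)\le\frac1{n-1},\qquad \frac1n\sum_j\Phi_j(b)^2\le\frac{\mu(b,1]}{(n-1)^2}.\tag{3}
$$

**The term $\xi_j'$.** Under the quantile coupling,

$$
\mathbb E|a\wedge\tau-a'\wedge\tau|=\int_0^\tau\Phi_j\le\frac{\tau}{n-1}.
$$

This difference is also at most $\tau$ in absolute value. Both bounds on $\xi_j'$ follow.

**The term $\xi_j$.** Peyre (2018, Theorem 1) shows that probability measures $\lambda,\lambda'$ on $\mathbb R$ satisfy

$$
W_2(\lambda,\lambda')\le2\sup\Big\{\Big|\int\varphi\,d(\lambda-\lambda')\Big|:\int\varphi'^2\,d\lambda\le1\Big\}.
$$

Apply this to the laws of $a\vee\tau$ and $a'\vee\tau$, which are optimally coupled. Integration by parts gives $|\int\varphi\,d(\lambda-\lambda')|\le\int_\tau^1|\varphi'|\Phi_j$. By Cauchy–Schwarz,

$$
\mathbb E|a\vee\tau-a'\vee\tau|^2\le4\int_\tau^1\frac{\Phi_j^2}{\varrho},
$$

where $\Phi_j=0$ wherever $\varrho=0$. Now use (3) and $\varrho(b)\ge b^{\kappa-1}\mu(b,1]$.

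**The term $e_j$.** By Lemma 9 and $a+a'=|a-a'|+2(a\wedge a')$,

$$
\mathbb E\|e_j\|\le25\,\mathbb E|a-a'|+50\,\mathbb E\big[(a\wedge a')\mathbf 1\{I\ne I''\}\big]+50\,\mathbb P(I''=j).
$$

The first expectation is at most $1/(n-1)$ by (3). So is the last probability, because $\mu^j\le\frac n{n-1}\mu$.

For the middle term, define the nondecreasing function

$$
\Theta(b)=\int_0^b\log\frac{Q(s)}{Q(b)}\,ds,\qquad \Theta(0)=0 .
$$

For $0<b<b'\le\max_q\sigma_q$,

$$
b\,\mathrm{TV}(p_b,p_{b'})=b\Big(1-\frac{Q(b')}{Q(b)}\Big)\le b\log\frac{Q(b)}{Q(b')}\le\Theta(b')-\Theta(b).
$$

The middle expectation is therefore at most $\mathbb E|\Theta(a)-\Theta(a')|$. Since $\Theta$ is monotone, this equals the $W_1$ distance between the laws of $\Theta(a)$ and $\Theta(a')$. By duality it is at most

$$
\int\Theta\,d|\mu-\mu^j|\le\frac1{n-1}\int\Theta\,d(\nu_j+\mu).
$$

The average of the right side over $j$ is $\frac2{n-1}\int\Theta\,d\mu$. Finally, $Q(s)\le ns^{-\kappa}$ gives $\Theta(b)\le\kappa+\log(1/\mu[b,1])$. Since $\mathbb P(\mu[a,1]\le u)\le u$ for all $u\ge0$, we obtain $\int\Theta\,d\mu\le\kappa+1$. ∎

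### Proof of Theorems 4 and 8 and Corollary 5

By Lemma 2 we may take $\epsilon=0$. Write $S_i=\{z_1,\dots,z_n\}$. Let $\tilde x^{t,j}$ be the run in which client $i$ samples from $S_i$ with $z_j$ removed. This run is independent of $z_j$, so

$$
\mathbb E\big[F_i(\tilde x_\pi^{T,j})-f(\tilde x_\pi^{T,j};z_j)\big]=0.
$$

The function $F_i-f(\cdot;z_j)$ is $2L$-Lipschitz. Hence, for any couplings of the runs given the data,

$$
\mathrm{gen}_i\le\frac{2L}n\sum_j\mathbb E\|x_\pi^T-\tilde x_\pi^{T,j}\|.\tag{4}
$$

Let clients other than $i$ share their randomness between the two runs. At client $i$, apply Lemma 3 in each round with $g_q=\nabla f(x_i^t;z_q)/L$. The full run uses $(I,A)$, and the other run uses $(I',A')$. Their steps differ by

$$
A'\big(\nabla f(x_i^t;z_{I'})-\nabla f(\tilde x_i^{t,j};z_{I'})\big)+L(e_j+\xi_j+\xi_j'),
$$

so Lemma 1 applies.

The conditional moments of the three perturbations depend only on $j$, the data and $x_i^t$. The law of $x_i^t$ given the data does not depend on $j$. We may therefore average over $j$ using Lemma 3, with Jensen's inequality for the square root.

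Set $M=\max\{1,\min\{N,n\}\}$ and $\tau=M^{-1/\kappa}$. Then

$$
\int_\tau^1b^{1-\kappa}db\le\psi_\kappa(M)^2,\qquad \tau\sqrt M\le\psi_\kappa(M).
$$

The terms $e_j$ and $\xi_j$ contribute at most $\frac{CL^2}n\big(\kappa\Sigma_1+\Gamma\sqrt{\Sigma_2}\,\psi_\kappa(M)\big)$ to (4). We treat $\xi_j'$ in one of two ways.

- If $N\le n$, place it in the linear term of Lemma 1. It contributes $CL^2\Gamma\tau\Sigma_1/n=CL^2\Gamma\sqrt{\Sigma_2}\,\tau\sqrt N/n$.
- If $N>n$, place it in the quadratic term. It contributes $CL^2\Gamma\sqrt{\Sigma_2}\,\tau\sqrt n/n$.

Either contribution is at most $CL^2\Gamma\sqrt{\Sigma_2}\,\psi_\kappa(M)/n$. Taking $\kappa=K$ proves Theorem 4, and taking $\kappa=1$ proves Theorem 8.

For Corollary 5, take $w_t=1/m$ and average over $i$. Since $\Gamma\le\sqrt d$, the condition on $\epsilon$ gives $\mathcal E_\epsilon\le\frac{L^2\eta}{mn}(T+4\Gamma\sqrt T)$. ∎

## Appendix: Proof of the Lower Bound

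By Lemma 2 it suffices to treat $\epsilon=0$. Rescaling the iterates by $\eta L$ and the losses by $\eta L^2$, we assume $L=\eta=1$, with an arbitrary $\beta>0$. Write $x=(y,x')\in\mathbb R\times\mathbb R^{d-1}$ and $r=\|x'\|$. All models start at $0$.

### Two Auxiliary Lemmas

**Lemma 10 (A Client Can Simulate a Gradient Flow).** *Let $H$ be convex and Lipschitz, and let $s,\delta>0$. There are an integer $B$ and a convex, $1$-Lipschitz, $\beta$-smooth loss with the following property. From any point, $B$ local ZO steps on this loss end within expected distance $\delta$ of the time-$s$ gradient flow of $H$.*

*Proof.* Let $H_\lambda$ be the Moreau envelope of $H$. Its gradient is bounded by $\mathrm{Lip}(H)$ and is $1/\lambda$-Lipschitz. From any common starting point, the flows of $H$ and $H_\lambda$ differ at time $s$ by at most $\mathrm{Lip}(H)\sqrt{\lambda s}$ (Brezis 1973, proof of Theorem 3.1). Choose $\lambda$ so that this is at most $\delta/2$.

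The loss $(s/B)H_\lambda$ is admissible for large $B$. The ZO iteration on it is an Euler scheme with step $s/B$, plus martingale noise of total variance at most $s^2\Gamma^2\mathrm{Lip}(H)^2/B$. Gronwall's inequality gives convergence to the flow of $H_\lambda$ as $B\to\infty$, uniformly in the starting point. ∎

Let $A=\frac1K\sum_kv_kv_k^\top$. Write $\alpha$ for the first coordinate of $Ae_1$ and $\rho$ for the norm of its remaining coordinates. Then $\alpha\ge0$, $\mathbb E\alpha=1$, $\mathbb E\alpha^2\le3$ and $\rho\le d$.

**Lemma 11 (Short Steps Are Rare).** *If $d\ge2K+2$, then $\mathbb P\big(\rho\le\tau\sqrt d\,(1+\alpha)\big)\le C_K\tau^K$ for all $\tau>0$.*

*Proof.* Write $v_k=(v_{k1},(d-v_{k1}^2)^{1/2}\omega_k)$. The $\omega_k$ are independent uniform unit vectors in $\mathbb R^{d-1}$, independent of the $v_{k1}$. Let $k^*$ attain $v=\max_k|v_{k1}|$, and let $D$ be the distance from $\omega_{k^*}$ to the span of the other $\omega_k$.

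The variable $D$ is independent of $v$. It equals $1$ if $K=1$, and otherwise $D^2\sim\mathrm{Beta}(\frac{d-K}2,\frac{K-1}2)$. Thus $\mathbb ED^{-K}\le C_K$.

We have $\rho\ge Dv\sqrt{d-v^2}/K$ and $\alpha\le v^2$. With $t=v/\sqrt{1-v^2/d}$, it follows that

$$
\frac{\sqrt d\,(1+\alpha)}{\rho}\le\frac KD\Big(\frac1t+2t\Big).
$$

The variable $t$ is the maximum of $K$ independent copies of $\sqrt d\,|\zeta|/\chi_{d-1}$, where $\zeta$ is standard Gaussian and independent of the denominator. Hence $\mathbb P(t\le u)\le u^K$ and $\mathbb Et^K\le C_K$. So $\mathbb P(1/t+2t\ge1/u)\le C_Ku^K$ for all $u>0$. Apply this conditionally on $D$ with $u=K\tau/D$. ∎

### Proof of Theorem 6

**Step 1: Parameters.** Let $M=\min\{N,\sqrt n\}$. Put $\tau_j=2^jM^{-1/K}$ for $0\le j\le J$, where $J$ is the largest index with $\tau_J\le1$. Define

$$
Z=\sum_{j=0}^J\tau_j^{2-K},\qquad s_j=c\sqrt d\,\tau_j,\qquad \sin\theta_j=\frac{\tau_j^{1-K}}{4\sqrt{NZ}} .
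$$

By Lemma 11, we can choose $c=c_K>0$ so that

$$
\mathbb P\big(\rho<7s_j(1+\alpha)\big)\le\tau_j^K/2\quad\text{for all }j.\tag{5}
$$

Checking $K=1$, $K=2$ and $K\ge3$ separately gives $Z\ge\psi_K(M)^2/3$. Also $\tau_j^{2-2K}\le Z\tau_j^{-K}\le ZN$, so $\sin\theta_j\le1/4$. We take $\theta_j$ acute. Set

$$
\Delta=\sum_js_j\sin\theta_j=\frac c4\sqrt{\frac{dZ}N},\qquad
\Lambda=\min_j\frac{s_j}{\sin\theta_j}=\frac{16N\Delta}M\ge16\Delta .
$$

It suffices to prove $\mathrm{gen}_1\ge N(1+\Delta)/(256n)$.

**Step 2: The network.** There are $P=\lceil2^{17}n/N\rceil$ storage clients with zero loss. Each initially holds one model, which we call a token. The remaining clients are client 1, detectors $0,\dots,J$, and a reset client.

In a *tour*, a token leaves storage and takes one step at client 1. It then spends some rounds at each detector in order, then at the reset client, and returns to its storage client. Every move is a transposition matrix, and waiting rounds use the identity.

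In a *cycle*, the $P$ tokens make their tours one after another, and then the storage clients average uniformly. After $N$ cycles, a last transposition moves one token to client 1.

Tokens never mix with other models. Thus $W_{11}^{T-1:t}=1/P$ in the $NP$ rounds in which a token takes a step at client 1, and it is $0$ otherwise. The return weights sum to $N$.

**Step 3: The losses.** Client 1 has $z\sim\mathrm{Bernoulli}(1/2)$ and $f(x;z)=-zy$. If $\hat p$ is its sample mean, then

$$
F_1(x)-F_{S_1}(x)=(\hat p-\tfrac12)\,y .
$$

A step at client 1 sends a token from $(y,r)=(y,0)$ to $(y+z\alpha,z\rho)$. Every other client has a point-mass distribution, and hence a single loss.

If $\Delta<1$, give all those clients zero loss. Given the data, the final coordinate $y$ has mean $N\hat p$. So $\mathrm{gen}_1=N/(4n)$, which suffices. From now on assume $\Delta\ge1$.

We first analyze an ideal system in which the detectors and the reset client run exact gradient flows. Detector $j$ runs the flow of the convex function $\max\{\ell_j,0\}$ for time $s_j$, where

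$$
\ell_j(x)=r\cos\theta_j-y\sin\theta_j-s_j .
$$

This flow is nonexpansive, never increases $r$, and raises $y$ by an amount in $[0,s_j\sin\theta_j]$.

On $\{y\ge-\Lambda\}$, the inequality $\ell_j>0$ forces $r>0$. There $\ell_j$ falls at unit speed until it reaches zero, so the flow is

$$
(y,r)\mapsto(y+u\sin\theta_j,\ r-u\cos\theta_j),\qquad u=\min\{\max\{\ell_j,0\},s_j\}.\tag{6}
$$

Both outputs in (6) are nondecreasing in both inputs.

Let $G_z(y)$ be the expected first coordinate after the last detector, for a token that starts at $(y,0)$ and draws sample $z$. Put $g=G_1(0)$. The reset client runs the flow of $d\,\|x'\|+gy/2$ for unit time. Since $r\le d$, this sets $x'=0$ and subtracts $g/2$ from $y$.

**Step 4: One tour.** By nonexpansiveness, each $G_z$ is $1$-Lipschitz. Also $y+z\le G_z(y)\le y+z+\Delta$. On $[-\Lambda,\infty)$, formula (6) shows that $G_0(y)=y$ and that $G_1$ is nondecreasing.

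Call a step with $z=1$ *$j$-good* if $\rho\ge7s_j(1+\alpha)$. Suppose such a token starts with $|y|\le\Lambda$. On reaching detector $j$, its radius is at least $\rho-\sum_{l<j}s_l\ge\rho-s_j$, and its first coordinate is at most $\Lambda+\alpha+\Delta$. Since $\sin\theta_j\le s_j/\Lambda$ and $\Lambda\ge\Delta\ge1$,

$$
\ell_j\ge\tfrac34(\rho-s_j)-s_j(2+\alpha)-s_j\ge s_j .
$$

So $u=s_j$ in (6). Together with (5), this gives

$$
1+\Delta/2\le g\le1+\Delta.\tag{7}
$$

Next compare two tokens that start at $-\Lambda\le\tilde y<y\le\Lambda$ and take the same step with $z=1$. Their differences in $y$ and in $r$ stay nonnegative, and each is at most $y-\tilde y$. By (6), detector $j$ reduces the difference in $y$ by at most $(y-\tilde y)\sin^2\theta_j$. It does not reduce it at all if the step is $j$-good. By (5) and $\sum_j\tau_j^K\sin^2\theta_j=1/(16N)$,

$$
G_1(y)-G_1(\tilde y)\ge\Big(1-\frac1{32N}\Big)(y-\tilde y).\tag{8}
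$$

**Step 5: The mean dynamics.** Given $\hat p=p$, one cycle has mean map

$$
h_p(y)=(1-p)G_0(y)+pG_1(y)-g/2,\qquad h_p(0)=(p-\tfrac12)g .
$$

Let $y_0(p)=0$ and $y_{k+1}(p)=h_p(y_k(p))$.

The map $h_p$ is nondecreasing on $[-\Lambda,\infty)$. For $y<-\Lambda$ we have $G_z(y)\le z\le G_z(0)$, so $h_p(y)\le h_p(0)$ there too. By induction, $(p-\frac12)\,y_N(p)\ge0$ for every $p$.

Now suppose $|p-\frac12|\le n^{-1/2}$. By (7) and $M\le\sqrt n$,

$$
|y_k(p)|\le N|h_p(0)|\le2N\Delta/M\le\Lambda\qquad(k\le N).
$$

Thus (8) applies in every cycle, and

$$
|y_N(p)|\ge|h_p(0)|\sum_{k<N}\Big(1-\frac1{32N}\Big)^k\ge\frac{N\Delta}4\,\Big|p-\frac12\Big| .
$$

The variable $X=\sqrt n(\hat p-\frac12)$ satisfies

$$
\mathbb E[X^2\mathbf 1\{|X|\le1\}]\ge\mathbb EX^2-\mathbb EX^4\ge\tfrac14-\tfrac3{16}=\tfrac1{16}.
$$

Hence

$$
\mathbb E\big[(\hat p-\tfrac12)\,y_N(\hat p)\big]\ge\frac{N\Delta}{64n}.\tag{9}
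$$

**Step 6: The actual algorithm.** Let $Y_k$ be the first coordinate of the tokens after $k$ ideal cycles. Given the data and $Y_k$, the $P$ tours are independent. Each changes $y$, before the reset, by an amount in $[0,\alpha+\Delta]$. So $Y_{k+1}$ has conditional mean $h_{\hat p}(Y_k)$ and conditional variance at most $8\Delta^2/P$.

Since $h_{\hat p}$ is $1$-Lipschitz, $\mathbb E(Y_N-y_N(\hat p))^2\le8N\Delta^2/P$. By Cauchy–Schwarz, replacing $y_N(\hat p)$ with $Y_N$ in (9) costs at most

$$
\Delta\sqrt{\frac{2N}{nP}}\le\frac{N\Delta}{256n}.
$$

Finally, replace each ideal flow by the loss and the number of rounds from Lemma 10. Steps at client 1 are translations, and flows and averaging are nonexpansive. The expected error in the output is therefore at most $N(J+2)\delta$. Choose $\delta$ so that this is at most $N\Delta/(256n)$. Then

$$
\mathrm{gen}_1\ge\frac{N\Delta}{128n}\ge\frac{N(1+\Delta)}{256n}.\qquad∎
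$$

### Proof of Corollary 7

With a constant learning rate, $\Sigma_1=\eta N$ and $\Sigma_2=\eta^2N$. Combine Theorems 4 and 6, using $\sqrt{d/K}\le\Gamma\le\sqrt d$. The quantities $\psi_K(\min\{N,n\})$ and $\psi_K(\min\{N,\sqrt n\})$ are within a factor $\sqrt2$ of each other when $K\le2$. They are equal when $n\ge N^2$. ∎
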